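\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{x^\ast}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Fi}{Fi}
\DeclareMathOperator{\MI}{MI}

\title{The Exact Error Horizon of Quantile-RK and Double Quantile-RK under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile-based Kaczmarz methods solve $Ax=b$ when $b$ carries sparse corruption, but dense noise stops them at an error horizon. The known results on this horizon are upper bounds, which grow with the condition number of $A$ and depend on the quantiles. We determine the horizon, and the distribution of the iterates, when the noise is a fixed Gaussian vector with variance $\sigma^2$. Let $A$ be any tall, row-normalized matrix of large stable rank that satisfies a subset condition of the usual kind. With step size $\mu$, the iterates of quantile-RK (qRK) and double quantile-RK (dqRK) approach $\cN(\x,\frac{\mu}{2-\mu}\sigma^2I_n)$ in Wasserstein distance, up to a vanishing fraction of the classical horizon bound. For the usual step $\mu=1$ the horizon is therefore $(1+o(1))n\sigma^2$, whatever the quantiles are. This remains true with a constant fraction of large corruptions and with a polynomially growing condition number, and it extends to general rules that select rows by the rank of their residuals. We also show that, among symmetric noise distributions, only the Gaussian has this property.
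\end{abstract}

\section{Introduction}
Consider an overdetermined system
\begin{equation}
Ax=b,\qquad b=A\x+\eta+\xi, \label{eq:sys}
\end{equation}
where $A\in\R^{m\times n}$, the vector $\eta$ is dense noise, and $\xi$ is sparse corruption of arbitrary size. The Kaczmarz method \cite{kacz} projects the current iterate onto the solution hyperplane of one equation at a time. Its randomized version (RK) converges exponentially on consistent systems \cite{RK}. On \eqref{eq:sys} it converges only up to an error horizon \cite{needell}, which a single large corruption can make arbitrarily large.

Quantile-RK (qRK) avoids the corruption by ignoring the equations with the largest residuals \cite{HNRS,stein}. Double quantile-RK (dqRK) also ignores those with the smallest residuals, in order to move faster \cite{dqRK}. Battaglia and Ma \cite{BM} bounded the horizons of both methods in terms of the noise alone. Their comparison with RK is mainly a comparison of upper bounds, and the bounds depend on the quantiles and on the conditioning of $A$. Yet in their experiment with Gaussian noise and no corruption, all three methods level off at errors of the same order. This raises the question of what the horizon actually is, and of how much accuracy is paid for robustness and for speed.

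We answer this question for Gaussian noise and a broad class of deterministic matrices. To leading order nothing is paid: the horizon depends only on the dimension, the noise variance and the step size.

\subsection{Notation}
The matrix $A$ has full column rank and rows $a_1,\dots,a_m$ of unit norm. Its extreme singular values are $\sigma_{\max}$ and $\sigma_{\min}$, and
\[
R=m/\sigma_{\min}^2\ \geq\ n
\]
is its squared scaled condition number. For $B\subseteq[m]$, the submatrix with rows in $B$ is $A_B$, and $\sigma_{\alpha,\min}=\min_{|B|=\alpha m}\min_{\|x\|=1}\|A_Bx\|$. We take $qm$, $q_0m$ and $\alpha m$ to be integers. We call $A$ \emph{$(\alpha,\theta)$-spread} if
\begin{equation}
\|A_Bx\|^2\geq\theta\|Ax\|^2\qquad\text{for all }x\in\R^n\text{ and }|B|\geq\alpha m. \label{eq:spread}
\end{equation}
This always holds with $\theta=\sigma_{\alpha,\min}^2/\sigma_{\max}^2$. The best $\theta$ can be much larger, since \eqref{eq:spread} involves only the column space of $A$.

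The corrupted rows form the set $\cC=\{i:\xi_i\neq0\}$, with $|\cC|\leq\beta m$. The other rows are \emph{clean}. We write $r=\beta/(1-q-\beta)$, with $r=0$ if $\beta=0$. The Wasserstein distance $\cW_2$ between two laws is the smallest value of $(\E\|X-G\|^2)^{1/2}$ over their couplings, and we let a random vector stand for its law.

\subsection{Background}
All methods in this paper have the form
\begin{equation}
x_{k+1}=x_k+\mu\,(b_i-\ip{a_i}{x_k})\,a_i,\qquad 0<\mu\leq1, \label{eq:step}
\end{equation}
where $\mu=1$ is the usual projection. Rank the rows from $1$ to $m$ by increasing $|b_i-\ip{a_i}{x_k}|$, breaking ties by index. RK draws the row uniformly. The method qRK draws it uniformly from the ranks $1,\dots,qm$, and dqRK draws it uniformly from the ranks $q_0m+1,\dots,qm$.

For $\mu=1$, the horizon bound for RK is $R\|\eta+\xi\|_\infty^2$ \cite{needell}. The following result removes $\xi$ from it.

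\begin{theorem}[Battaglia and Ma \cite{BM}]\label{thm:BM}
Suppose $\beta<q<1-\beta$ and
\[
\frac{q}{q-\beta}\left(\beta m+2r\sigma_{\max}^2+4\sigma_{\max}\sqrt{\beta mr}\right)<\sigma_{q-\beta,\min}^2 .
\]
Then there is an explicit $c_A\in(0,1/(qR)]$ such that, for every $\eta$, qRK with $\mu=1$ satisfies
\[
\E\|x_k-\x\|^2\leq(1-c_A)^k\|x_0-\x\|^2+\frac1{c_A}\left(2r\frac{1-q}{q}+1\right)\|\eta\|_\infty^2 .
\]
\end{theorem}

The same paper proves an analogous bound for dqRK.

\section{Contributions}
We prove a nonasymptotic bound on the distance between the $k$-th iterate and a Gaussian distribution centered at $\x$. It gives matching upper and lower bounds on the horizons of qRK and dqRK. The matrix is deterministic, the noise is drawn once and reused in every iteration, and the bound holds for all sufficiently large $k$. The result extends to general rank-based rules, including greedy sampling. A converse shows that it characterizes Gaussian noise.

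Section~\ref{sec:related} discusses related work. Section~\ref{sec:qrk} states the result for qRK and compares it with earlier bounds. Section~\ref{sec:dqrk} treats dqRK and other rules, and Section~\ref{sec:nec} examines the hypotheses. The proofs are in Section~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}
Upper bounds on the horizon of qRK were proved for random matrices by Jarman and Needell \cite{JN}, for time-varying noise by Coria, Haddock and Pacheco \cite{CHP}, and for sparse solutions by Zhang, Wang and Zhang \cite{ZWZ}. Shvaiko and Rebrova \cite{SR} reduce the horizon by averaging and relaxation. Their analysis queries each selected equation a second time, so that the noise in the update is independent of the selection. Chen et al.\ \cite{weighted} give one-step bounds for general residual weights, and Haddock and Needell \cite{HN} study the trade-off between speed and horizon for Motzkin's greedy rule.

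Exact results are available when the selection ignores the residuals, because the iteration is then affine. Wang, Agaskar and Lu \cite{WAL} compute the mean squared error of RK, Marshall and Mickelin \cite{MM} analyze step sizes under independent noise, and Bergou et al.\ \cite{bergou} study the limit points of the iterates. With fresh Gaussian noise at each step and $\mu=1$, RK is a Gibbs sampler for $\cN(\x,\sigma^2I_n)$ (compare \cite{AG}). We know of no earlier exact result for quantile selection on a fixed noisy system.

Several ideas in the proof come from other areas. Elastic collisions preserve a Maxwellian distribution even when their rate depends on the relative speed \cite{spohn}. Comparing a Markov process with its time reversal is the standard way to compute entropy production \cite{LS}, and measuring the distance to a Gaussian by relative entropy is in the spirit of \cite{yau}. Mutual information is used to control data reuse in \cite{RZ,XR}. The a priori estimate in Lemma~\ref{lem:apriori} adapts the arguments of \cite{stein,BM}.

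\section{Main results}
Except in Theorem~\ref{thm:converse}, we assume that $A,\x,x_0,\xi$ are arbitrary and deterministic and that
\[
\eta\sim\cN(0,\sigma^2I_m).
\]
Laws and expectations refer to both $\eta$ and the row choices. Define
\[
\tau^2=\frac{\mu}{2-\mu}\,\sigma^2,\qquad
\beta_*=\inf_{L\geq1}\left(\frac{\#\{i:0<|\xi_i|\leq L\sigma\}}{m}+\frac1{L^2}\right).
\]
The number $\beta_*$ measures the corruption that could be mistaken for noise. We always have $\beta_*\leq\beta$, and $\beta_*\leq L^{-2}$ if every nonzero $|\xi_i|$ exceeds $L\sigma$. Our small parameter, and the accompanying logarithm, are
\[
\delta=\Big(\frac nm\Big)^{1/2}+\Big(\frac{\sigma_{\max}^2}{m}\Big)^{1/3}+\beta_*^{1/2},
\qquad
\Lambda=\log\Big(e+\frac{R}{n\delta}\Big).
\]
Here $m/\sigma_{\max}^2$ is the stable rank of $A$.

\subsection{qRK Error Horizon}\label{sec:qrk}

\begin{theorem}[Exact qRK Error Horizon]\label{thm:qrk}
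Suppose $q<1-\beta$ and $A$ is $(\alpha,\theta)$-spread, where $0<\alpha<q-\beta$ and $2\sqrt r+r<\theta$. There is a constant $C=C(\mu,q,\beta,\alpha,\theta)$ such that, for every
\begin{equation}
k\geq CR\left(\Lambda^3+\log\Big(1+\frac{\|x_0-\x\|^2}{\sigma^2R}\Big)\right), \label{eq:time}
\end{equation}
the iterates of qRK satisfy
\begin{equation}
\cW_2^2\big(x_k,\ \cN(\x,\tau^2I_n)\big)\leq C\delta\Lambda^4\,\sigma^2R. \label{eq:main}
\end{equation}
In particular, $\big|(\E\|x_k-\x\|^2)^{1/2}-\tau\sqrt n\big|\leq(C\delta\Lambda^4\sigma^2R)^{1/2}$.
\end{theorem}

The classical horizon $\sigma^2R$ thus survives only in an error term, where it is multiplied by $\delta\Lambda^4$.

\begin{cor}\label{cor:limit}
Consider a sequence of systems that satisfy the hypotheses of Theorem~\ref{thm:qrk} with the same $\mu,q,\beta,\alpha,\theta$. Suppose $\delta\to0$ and $R/n=O(\delta^{-a})$ for some $a<1$. Then, uniformly over $k$ satisfying \eqref{eq:time},
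\[
\E\|x_k-\x\|^2=(1+o(1))\,\frac{\mu}{2-\mu}\,n\sigma^2,
\qquad
\frac{\|x_k-\x\|}{\tau\sqrt n}\to1\ \text{ in }L^2 .
\]
\end{cor}
\begin{proof}
The right side of \eqref{eq:main} is $o(n\tau^2)$. Also $n\to\infty$, because $\sigma_{\max}^2/m\geq1/n$. Finally, $G\sim\cN(0,\tau^2I_n)$ satisfies $\E(\|G\|-\tau\sqrt n)^2\leq2\tau^2$.
\end{proof}

The fraction $\beta$ of corrupted rows need not tend to zero here. It suffices that the ratio of the corruptions to $\sigma$ tends to infinity, however slowly when $R/n$ is bounded.

The result rests on a symmetry. For a clean row, let $u=\ip{a_i}{x_k-\x}$ and let $\rho=\eta_i-u$ be the residual. The step \eqref{eq:step} is the first coordinate of the map
\[
(u,\eta_i)\mapsto(u+\mu\rho,\ \eta_i-(2-\mu)\rho).
\]
This is an elastic collision. It preserves the measure $\cN(0,\tau^2)\otimes\cN(0,\sigma^2)$ and sends $\rho$ to $-\rho$. A rule that looks only at $|\rho|$ cannot tell a step from its reversal, so it should leave the Gaussian invariant. The actual algorithm is not reversible: the noise is never refreshed, and the rank of a row depends on all the other rows. The proof shows that these two effects produce little entropy, and that the admissible rows dissipate entropy at a definite rate.

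\subsubsection{Comparison to earlier horizon bounds}
For Gaussian noise, the bound in Theorem~\ref{thm:BM} is at least of order $\sigma^2R\log m$. Its hypothesis also forces $\beta<1/n$, because $\sigma_{q-\beta,\min}^2\leq m/n$. For well-conditioned random matrices, the bound of \cite{JN} is of order $n\sigma^2\log m$. Those bounds hold for arbitrary noise. For Gaussian noise, Corollary~\ref{cor:limit} replaces them by the exact value $n\sigma^2$ and allows constant $\beta$, under a condition of the same form as Steinerberger's \cite{stein}.

The gain can be polynomial. Let $n$ be even, $m=n^2$ and $\epsilon=n^{-1/7}$. Take $a_i=(\sqrt{1-\epsilon^2}\,g_i,\ \epsilon g_i')$, where all $g_i,g_i'$ are independent uniform unit vectors in $\R^{n/2}$. The column space of $A$ is the same as for $\epsilon^2=1/2$, so the usual estimates for random matrices \cite{HNRS} give \eqref{eq:spread} with a constant $\theta=\theta(\alpha)>0$, with high probability. Moreover $R\asymp n^{9/7}$, and $\delta\asymp n^{-1/3}$ when $\xi=0$. Hence Corollary~\ref{cor:limit} applies. The horizon is $(1+o(1))n\sigma^2$, while Theorem~\ref{thm:BM} gives at best order $n^{9/7}\sigma^2\log n$.

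Corollary~\ref{cor:limit} also shows that a small step reduces the horizon by any prescribed constant factor, without new observations. The analysis in \cite{SR} needs fresh queries for this. In return it covers all bounded centered noise and gives convergence to $\x$.

\subsection{Analogous Results for dqRK and Other Rank Rules}\label{sec:dqrk}
Let $\omega:[0,1]\to[0,1]$ have bounded variation, and let $p=\int_0^1\omega>0$. The \emph{rank rule} $\omega$ selects the row of rank $j$ with probability $p^{-1}\int_{(j-1)/m}^{j/m}\omega$. The choices $\omega=1$, $\one_{[0,q]}$ and $\one_{(q_0,q]}$ give RK, qRK and dqRK. The choice $\omega(\pi)=\pi^{d-1}$ gives the sampling Kaczmarz--Motzkin method \cite{SKM}, with $d$ rows sampled with replacement. The choice $\omega(\pi)=(1-\pi)^{d-1}$ gives the lowest-loss selection of \cite{MKL}.

\begin{theorem}[Exact Error Horizon of Rank Rules]\label{thm:general}
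Suppose that $\omega=0$ on $(q,1]$, where either $q<1-\beta$ or $\beta=0$. Suppose that $\omega\geq\omega_0>0$ on an interval $\cI$, and that $A$ is $(\alpha,\theta)$-spread with
\[
0<\alpha<|\cI|-\beta,\qquad 2\sqrt r+r<\omega_0\theta .
\]
Then \eqref{eq:main} holds for every $k$ satisfying \eqref{eq:time}, where $C$ depends only on $\mu,\omega,\omega_0,\cI,q,\beta,\alpha,\theta$.
\end{theorem}

Theorem~\ref{thm:qrk} is the case $\omega=\one_{[0,q]}$. Taking $\omega=\one_{(q_0,q]}$ gives the following.

\begin{cor}[Exact dqRK Error Horizon]
Theorem~\ref{thm:qrk} and Corollary~\ref{cor:limit} hold for dqRK if $0<\alpha<q-q_0-\beta$, with $C$ also depending on $q_0$.
\end{cor}

To leading order, then, qRK and dqRK on the corrupted system have the horizon that RK has on the uncorrupted one. When $\xi=0$, no fixed rank rule covered by Theorem~\ref{thm:general} does better or worse.

\subsection{The Role of the Hypotheses}\label{sec:nec}
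The error term cannot be free of $R$. Even when $\xi=0$, the minimax risk for estimating $\x$ from $b$ is $\sigma^2\|A^\dagger\|_F^2$. This is of order $(n/m)\sigma^2R$ whenever a constant fraction of the singular values are comparable to $\sigma_{\min}$. We do not claim that the exponents in $\delta$ and $\Lambda^4$ are optimal. The theorem gives no exact value for a fixed aspect ratio, such as the ratio $m=2n$ in the experiments of \cite{BM}.

Large stable rank cannot be dropped. Let $n=1$, $a_i=1$, $\xi=0$ and $\mu=1$, and run dqRK with $q_0=0.85$. Each new error is some $\eta_i$. If it exceeds the previous error, then the $q_0m$ rows of lowest rank all have $\eta_j\leq\eta_i$, and symmetrically in the other case. As $m\to\infty$, the absolute error is therefore at least the $0.85$-quantile of $\cN(0,\sigma^2)$, up to $o(1)$. This quantile exceeds $1.03\sigma$, while RK has horizon $\sigma^2$.

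Finally, the assumption on the noise is necessary.

\begin{theorem}[Characterization of Gaussian Noise]\label{thm:converse}
Consider a sequence of matrices with $n\to\infty$, $n/m\to0$ and $\sigma_{\max}^2=O(m/n)$. Let $\xi=0$, and let the $\eta_i$ be independent with a fixed symmetric law of finite variance. Fix $\mu$ and any $\tau>0$. Suppose that, for every $q$ in some open subinterval of $(0,1)$, the rule $\one_{[0,q]}$ satisfies
\[
\limsup_{k\to\infty}\cW_2^2\big(x_k,\cN(\x,\tau^2I_n)\big)=o(n).
\]
Then $\eta_i\sim\cN(0,\frac{2-\mu}{\mu}\tau^2)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}
The positive constants $c,C$ may change from line to line and depend only on the parameters listed in Theorem~\ref{thm:general}. We use three groups of standard facts.

\begin{itemize}
\item[(A)] Let $\gamma=\cN(0,I_n)$ and $G\sim\gamma$. For a probability density $f$ with respect to $\gamma$, put
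\[
H(f)=\int f\log f\,d\gamma,\qquad \Fi(f)=\int\frac{\|\nabla f\|^2}{f}\,d\gamma,\qquad f_s(z)=\E f(\sqrt{1-s}\,z+\sqrt s\,G).
\]
Then $\cW_2^2(f\gamma,\gamma)\leq2H(f)\leq\Fi(f)$. If $\Fi(f)<\infty$, then for $0<s<1$ we have $\Fi(f_s)\leq\Fi(f)$ and $\frac{d}{ds}H(f_s)=-\Fi(f_s)/(2-2s)$. A $1$-Lipschitz function of $G$ has variance at most $1$ and Gaussian tails about its mean \cite{BGL}.

\item[(B)] For $m$ independent random points and a class of sets of VC dimension $d$, the expected supremum of the deviation of the empirical frequencies from their means is at most $C\sqrt{d/m}$. See \cite[Section 8.3]{HDP}; the symmetrization proof does not need identical distributions. Intersections of two half-spaces in $\R^{n+1}$ have $d=O(n)$.

\item[(C)] Mutual information satisfies the data processing inequality, and $\sum_i\MI(\eta_i;Y)\leq\MI(\eta;Y)$ for independent $\eta_i$. If $Z\sim\gamma$ is independent of $X$, then $\MI(X;X+\sqrt tZ)\leq\frac n2\log(1+\E\|X\|^2/(nt))$. Pinsker's inequality bounds the $L^1$ distance between two laws by the square root of twice their relative entropy \cite{CT}.
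\end{itemize}

Fix an iteration $k$. Write $X=x_k-\x$, $X'=x_{k+1}-\x$ and $\varepsilon=\eta+\xi$. The residuals are $\rho_i=\varepsilon_i-\ip{a_i}{X}$. If row $i$ has rank $j$, put $w_i=m\int_{(j-1)/m}^{j/m}\omega\in[0,1]$. Given $(X,\eta)$, the selected row $\iota$ equals $i$ with probability $w_i/(pm)$. We write $\E_k$ and $\PP_k$ for conditioning on $(X,\eta)$. Set
\[
U(x)=\frac{\|Ax\|}{\sqrt m},\qquad U=U(X),\qquad N=\frac{\|\eta\|}{\sqrt m},\qquad M=U+N .
\]
Then $\|x\|^2/R\leq U(x)^2\leq\|x\|^2\sigma_{\max}^2/m\leq\|x\|^2$, and $\E U(G)^2=1$.

\subsection{A Priori Bounds}
Let $\beta'm$ be the number of rows $i\in\cC$ with $w_i>0$.

\begin{lem}\label{lem:apriori}
We have $\beta'\leq C\beta_*(1+M^2/\sigma^2)$ and $\PP_k(\iota\in\cC)\leq C\beta'$. Moreover,
\[
\E_k\|X'\|^2-\|X\|^2\leq-cU^2+CN^2,\qquad \E_k\rho_\iota^2\leq CM^2,\qquad
\E_k\big[(\|X'\|^2-\|X\|^2)\one_{\iota\in\cC}\big]\leq C\sqrt{\beta'}M^2 .
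\]
\end{lem}
\begin{proof}
Put $u_i=\ip{a_i}{X}$. Selecting row $i$ changes $\|X\|^2$ by $D_i=2\mu u_i\rho_i+\mu^2\rho_i^2$. For a clean row,
\[
D_i=-\mu(2-\mu)u_i^2+2\mu(1-\mu)u_i\eta_i+\mu^2\eta_i^2\leq\mu(-u_i^2+2|u_i\eta_i|+\eta_i^2).
\]
We can write $w_i\geq\omega_0\tilde w_i$ with $\tilde w_i\in[0,1]$ and $\sum_{i\notin\cC}\tilde w_i\geq(|\cI|-\beta)m\geq\alpha m$. So $\sum_{i\notin\cC}\tilde w_iu_i^2$ is at least the sum of the $\alpha m$ smallest $u_i^2$. By \eqref{eq:spread},
\begin{equation}
\frac1{\mu m}\sum_{i\notin\cC}w_iD_i\leq-\omega_0\theta U^2+2UN+N^2 . \label{eq:clean}
\end{equation}
Also $\frac1m\sum_{i\notin\cC}\rho_i^2\leq M^2$. This proves the lemma if $\beta=0$.

If $\beta>0$, let $Q$ be the absolute residual of rank $qm$. At least $(1-q-\beta)m$ clean rows have $|\rho_i|\geq Q$, so $Q^2\leq M^2/(1-q-\beta)$. Every row with $w_i>0$ has $|\rho_i|\leq Q$, which gives the bound on $\E_k\rho_\iota^2$. By Cauchy--Schwarz,
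\begin{equation}
\frac1{\mu m}\sum_{i\in\cC}w_iD_i\leq2\sqrt{\beta'}\,QU+\beta'Q^2\leq\min\big\{2\sqrt r+r,\ C\sqrt{\beta'}\big\}M^2 . \label{eq:corr}
\end{equation}
This proves the last inequality. Adding \eqref{eq:clean} and \eqref{eq:corr}, and using $2\sqrt r+r<\omega_0\theta$, proves the drift bound.

Finally, $\PP_k(\iota\in\cC)\leq\beta'/p$. Rows with $w_i>0$ satisfy $|\xi_i|\leq Q+|u_i|+|\eta_i|$, so the sum of their $\xi_i^2$ is at most $CmM^2$. At most $CmM^2/(L\sigma)^2$ of them have $|\xi_i|>L\sigma$. Taking the infimum over $L$ bounds $\beta'$.
\end{proof}

Since $U^2\geq\|X\|^2/R$ and $\E N^2=\sigma^2$, iterating the drift bound gives
\begin{equation}
\E\|x_k-\x\|^2\leq C\sigma^2R\qquad\text{for all }k\geq k_0:=\Big\lceil CR\log\Big(1+\frac{\|x_0-\x\|^2}{\sigma^2R}\Big)\Big\rceil. \label{eq:crude}
\end{equation}
This already implies \eqref{eq:main} when $\delta$ exceeds any fixed constant $\delta_0>0$. Until the end of Section~\ref{sec:finish}, we assume that $k\geq k_0$ and that $\delta\leq\delta_0$ for a sufficiently small constant $\delta_0$. Note that $\Lambda\geq\max\{1,\log(1/\delta)\}$.

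\subsection{Smoothing and Decoupling}
Put $t=\delta^4$ and $\varsigma^2=(2-\mu)/\mu\geq1$. The algorithm commutes with rescaling of $(\x,x_0,\eta,\xi)$, so we may assume
\[
\tau^2=1-t,\qquad \sigma^2=(1-t)\varsigma^2 .
\]
Let $Z\sim\gamma$ and $\zeta\sim\cN(0,\varsigma^2)$ be independent of each other and of $(X,\eta,\iota)$. Define
\[
Y=X+\sqrt t\,Z,\qquad V_i=\varepsilon_i+\sqrt t\,\zeta,\qquad Y^{(i)}=Y+\mu(V_i-\ip{a_i}{Y})a_i,\qquad Y'=Y^{(\iota)} .
\]
Then $Y'=X'+\sqrt tZ'$, where $Z'=Z+\mu(\zeta-\ip{a_\iota}{Z})a_\iota$. Since $(1-\mu)^2+\mu^2\varsigma^2=1$, the vector $Z'$ has law $\gamma$ and is independent of $(X,\eta,\iota)$. Thus $Y$ and $Y'$ are the same Gaussian smoothing of two consecutive errors. Let $f$ and $f'$ be their densities with respect to $\gamma$, and write $H_k=H(f)$ and $H_{k+1}=H(f')$. The Lebesgue density of $Y$ is at most $(2\pi t)^{-n/2}$, and $\nabla\log f(Y)=Y-\E[Z\mid Y]/\sqrt t$. With \eqref{eq:crude}, this gives
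\begin{equation}
H_k\leq\tfrac n2\log\tfrac1t+\tfrac12\E\|Y\|^2\leq C\Lambda R,\qquad \Fi(f)\leq CR/t. \label{eq:finite}
\end{equation}

Below, $g\sim\cN(0,\varsigma^2)$, which is the law of $V_i$ for a clean row. We predict ranks with the function
\[
F_y(\lambda)=\frac1m\sum_{j=1}^m\PP\big(|\xi_j+g-\ip{a_j}{y}|\leq\lambda\big),
\]
which does not depend on $\eta$. The density of $g$ is at most $1/2$, so
\begin{equation}
|F_y(\lambda)-F_{\tilde y}(\tilde\lambda)|\leq|\lambda-\tilde\lambda|+U(y-\tilde y). \label{eq:lip}
\end{equation}
Because $F_y$ is a continuous distribution function, for each fixed $y$ and a uniform index $i$,
\begin{equation}
F_y\big(|\xi_i+g-\ip{a_i}{y}|\big)\ \text{ is uniform on }[0,1]. \label{eq:unif}
\end{equation}
Because $\omega$ has bounded variation, for every $d>0$,
\begin{equation}
\int_0^1\sup_{|\pi'-\pi|\leq d}|\omega(\pi')-\omega(\pi)|\,d\pi\leq Cd. \label{eq:osc}
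\end{equation}

The next lemma says that $Y$ reveals little about the noise in a typical row, and that the predicted ranks are accurate.

\begin{lem}\label{lem:decouple}
Let $T_i=F_Y(|V_i-\ip{a_i}{Y}|)$. Then
\[
\frac1m\sum_i\MI(V_i;Y)\leq C\delta^2\Lambda,\qquad \frac1m\sum_i\E|w_i-\omega(T_i)|\leq C\delta .
\]
\end{lem}
\begin{proof}
By (C) and \eqref{eq:crude},
\[
\sum_i\MI(V_i;Y)\leq\sum_i\MI(\eta_i;Y)\leq\MI(\eta;Y)\leq\MI(X;Y)\leq\frac n2\log\Big(1+\frac{CR}{nt}\Big)\leq Cn\Lambda ,
\]
and $n/m\leq\delta^2$.

For the second bound, let $\hat F_x(\lambda)=\frac1m\#\{j:|\varepsilon_j-\ip{a_j}{x}|\leq\lambda\}$ and $\Delta=\sup_{x,\lambda}|\hat F_x(\lambda)-F_x(\lambda)|$. We have $|\E\hat F_x-F_x|\leq C\sqrt t$. Applying (B) to the points $(a_j,\varepsilon_j)$ therefore gives $\E\Delta\leq C\delta$.

If row $i$ has rank $j$, draw $\pi_i$ uniformly from $[(j-1)/m,j/m]$, independently of $Z$ and $\zeta$. Then $w_i=\E_k\omega(\pi_i)$. For a uniform index $i$, the variable $\pi_i$ is uniform on $[0,1]$ given $(X,\eta)$. It lies between $\hat F_X(|\rho_i|-)$ and $\hat F_X(|\rho_i|)$, so \eqref{eq:lip} gives
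\[
|\pi_i-T_i|\leq\Delta+\sqrt t\,\big(|\zeta|+|\ip{a_i}{Z}|+U(Z)\big).
\]
The second summand exceeds $\delta$ with probability at most $C\sqrt t/\delta=C\delta$. Now apply \eqref{eq:osc} with $d=\Delta+\delta$, conditionally on $(X,\eta)$.
\end{proof}

\subsection{Entropy Dissipation}
Let $\nu$ be the law of $(i,y,y')$, where $i$ is uniform, $y\sim\gamma$, and $y'=y+\mu(g-\ip{a_i}{y})a_i$, with $i,y,g$ independent. Write $u=\ip{a_i}{y}$ and $v=\ip{a_i}{y'}$. Given $(i,y)$, the variable $v$ has the density $\kappa(u,\cdot)$ of $\cN((1-\mu)u,\mu(2-\mu))$. The pair $(u,v)$ is Gaussian with unit variances. Hence $\nu$ is invariant under exchanging $y$ and $y'$, and
\begin{equation}
\kappa(v,u)/\kappa(u,v)=e^{(v^2-u^2)/2}. \label{eq:balance}
\end{equation}
Define the predicted weight and the dissipation by
\[
\hat w(i,y,y')=\one_{i\notin\cC}\ \omega\big(F_y(|v-u|/\mu)\big),\qquad
\cD=\int\hat w\,\Big(\sqrt{f(y)}-\sqrt{f'(y')}\Big)^2d\nu .
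\]
For a large constant $C_1$ chosen below, let
\[
\cL=\{U^2>C_1(\Lambda+N^2)\},\qquad \cT=\E[U^2\one_\cL].
\]

\begin{lem}\label{lem:entropy}
$H_{k+1}\leq H_k-c(\cD+\cT)+C\delta\Lambda^{3/2}$.
\end{lem}
\begin{proof}
\emph{The forward law.} For a uniform independent index $i$, write the density of $(i,Y,Y^{(i)})$ with respect to $\nu$ as $f(y)\,\ell(i,y,y')$. Let $\bar w(i,y,y')=\E[w_i\mid Y=y,\,Y^{(i)}=y']\in[0,1]$. The actual transition $(\iota,Y,Y')$ then has density
\[
P=f(y)\,\ell\,\bar w/p .
\]
The conditional density of $v$ given $(i,y)$ is $\ell\,\kappa(u,v)$. It is at most $C/\sqrt t$, because $\zeta$ is independent of $(Y,\varepsilon_i)$.

Write $\int_{\rm cl}$ for integration against $\nu$ over the clean rows. Then $\int_{\rm cl}f\ell\log\ell=\frac1m\sum_{i\notin\cC}\MI(V_i;Y)$. Lemma~\ref{lem:decouple}, Pinsker's inequality, and the bound $\ell\log(1/\ell)\leq1-\ell$ give
\begin{equation}
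\int_{\rm cl}f|\ell-1|\leq C\delta\Lambda,\qquad
\int_{\rm cl}f\ell\log_+\ell\leq C\delta\Lambda,\qquad
\int_{\rm cl}f\ell\,|\bar w-\hat w|\leq C\delta . \label{eq:three}
\end{equation}

\emph{The backward law.} We compare $P$ with the positive function
\[
\tilde P=\frac{f'(y')}{p}\left(\hat w+\delta+\delta\,\frac{e^{-|u-v|}}{\kappa(v,u)}\right).
\]
The last two terms contribute mass $3\delta/p$. For the first, fix $y'$. By the symmetry of $\nu$ we may write $y=y'+\mu(g-v)a_i$, so that $|v-u|/\mu=|g-v|$. By \eqref{eq:lip},
\[
\big|F_y(|g-v|)-F_{y'}(|g-v|)\big|\leq|g-v|\,\sigma_{\max}/\sqrt m\leq\delta^{3/2}|g-v| .
\]
Over $(i,g)$, this exceeds $\delta$ with probability at most $C\delta(1+U(y')^2)$. By \eqref{eq:unif} and \eqref{eq:osc}, the conditional mean of $\hat w$ given $y'$ is at most $p+C\delta(1+U(y')^2)$. Now $U(Y')\leq U+|\rho_\iota|+U(Z')$ and $\E U^2\leq\cT+C\Lambda$. Lemma~\ref{lem:apriori} therefore yields
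\begin{equation}
\int\tilde P\,d\nu\leq1+C\delta(\Lambda+\cT). \label{eq:mass}
\end{equation}

\emph{Comparison.} Define $J$ by $\log(P/\tilde P)=\log f(y)-\log f'(y')+J$, and evaluate it at $(\iota,Y,Y')$. The inequality $\log a\geq2-2a^{-1/2}$ gives
\begin{equation}
\int\Big(\sqrt P-\sqrt{\tilde P}\Big)^2d\nu\leq H_k-H_{k+1}+\E J+\int\tilde P\,d\nu-1 . \label{eq:hell}
\end{equation}
Keeping only the last term of $\tilde P$ and using \eqref{eq:balance}, or keeping only the first two terms, we obtain respectively
\[
J\leq J_1:=\tfrac12(v^2-u^2)+|v-u|+C\Lambda,\qquad
J\leq J_2:=\log_+\ell+\log_+\frac{\bar w}{\hat w+\delta}.
\]
Here $v^2-u^2=\|Y'\|^2-\|Y\|^2$. Averaging over $(Z,\zeta)$ thus bounds $J_1$ by $\frac12(\|X'\|^2-\|X\|^2)+|\rho_\iota|+C\Lambda$. We distinguish three cases.

On $\cL$, Lemma~\ref{lem:apriori} gives $\E_kJ_1\leq-cU^2+C(N^2+M+\Lambda)$. We fix $C_1$ so large that this is at most $-cU^2/2$. The contribution to $\E J$ is then at most $-c\cT/2$.

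Off $\cL$ we have $M^2\leq C(\Lambda+N^2)$. For corrupted rows, Lemma~\ref{lem:apriori} and Cauchy--Schwarz give
\[
\E_k[J_1\one_{\iota\in\cC}]\leq C\sqrt{\beta'}\,(M^2+\Lambda)\leq C\sqrt{\beta_*}\,(\Lambda+N^2)^{3/2}.
\]
The contribution is at most $C\delta\Lambda^{3/2}$.

For clean rows off $\cL$ we use $J_2$. Since $J_2\geq0$, we may drop the restriction to the complement of $\cL$. For $\delta\leq a\leq\bar w\leq1$,
\[
\bar w\log(\bar w/a)=(\bar w-a)\log(\bar w/a)+a\log(\bar w/a)\leq(\bar w-a)(\log(1/\delta)+1).
\]
Taking $a=\hat w+\delta$ and using \eqref{eq:three} gives $\E[J_2\one_{\iota\notin\cC}]\leq C\delta\Lambda$.

Insert these bounds and \eqref{eq:mass} into \eqref{eq:hell}. For small $\delta_0$ the term $C\delta\cT$ is absorbed, and
\begin{equation}
\int\Big(\sqrt P-\sqrt{\tilde P}\Big)^2d\nu+c\cT\leq H_k-H_{k+1}+C\delta\Lambda^{3/2}. \label{eq:hell2}
\end{equation}
On the clean rows, $f(y)\hat w/p$ is within $C\delta\Lambda$ of $P$ in $L^1(\nu)$, by \eqref{eq:three}. Likewise $f'(y')\hat w/p$ is within $3\delta/p$ of $\tilde P$. Since $(\sqrt a-\sqrt{a'})^2\leq|a-a'|$, the triangle inequality in $L^2(\nu)$ gives
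\[
\cD/p\leq3\int\Big(\sqrt P-\sqrt{\tilde P}\Big)^2d\nu+C\delta\Lambda .
\]
Together with \eqref{eq:hell2}, this proves the lemma.
\end{proof}

\subsection{A Logarithmic Sobolev Inequality for the Admissible Rows}
It remains to show that small dissipation forces small entropy. The difficulty is that the admissible rows change from point to point. We pass from jumps to derivatives, because \eqref{eq:spread} can be applied to a gradient separately at each point.

\begin{lem}\label{lem:lsi}
$H_k\leq CR\Lambda^2(\cD+\cT+\delta)$.
\end{lem}
\begin{proof}
Let $h=(|\cI|-\alpha-\beta)/4$, and obtain $\cI_h$ by removing a segment of length $h$ from each end of $\cI$. Let $K=C_2\Lambda$ with $C_2\geq1$ chosen below, and put $s_1=(\mu h/4)^2/K$. We first bound $\Fi(f_s)$ for $0<s\leq s_1$.

\emph{Good rows.} Fix $z\in\R^n$ and let $\bar z=\sqrt{1-s}\,z$. For a row $i$, put
\[
\bar u=\ip{a_i}{\bar z},\qquad E_i=\{v\in\R:F_{\bar z}(|v-\bar u|/\mu)\in\cI_h\},\qquad \varpi_i=\int_{E_i}\kappa(\bar u,v)\,dv .
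\]
Call $i$ \emph{good at $z$} if it is clean, $\varpi_i\geq h$, and $|\ip{a_i}{z}|\leq U(z)/\sqrt h$. By \eqref{eq:unif}, $\frac1m\sum_{i\notin\cC}\varpi_i\geq|\cI|-2h-\beta$. So at least $(|\cI|-3h-\beta)m$ clean rows have $\varpi_i\geq h$. The last requirement excludes at most $hm$ rows. At least $\alpha m$ rows are therefore good, and \eqref{eq:spread} gives
\begin{equation}
\frac\theta R\,\|\nabla f_s(z)\|^2\leq\frac1m\sum_{i\text{ good}}\ip{a_i}{\nabla f_s(z)}^2 . \label{eq:good}
\end{equation}

\emph{One derivative.} Fix a good row $i$. For $G\sim\gamma$, put
\[
G_i=\ip{a_i}{G},\qquad y=\bar z+\sqrt s\,G,\qquad \tilde y=y-2\sqrt s\,G_ia_i,\qquad S=2|G_i|+U(G-G_ia_i).
\]
Reflecting $G$ in the hyperplane $a_i^\perp$ exchanges $y$ and $\tilde y$ and preserves $S$. Also $|G_i|+U(G)\leq S\leq3|G_i|+U(G)$. Differentiating the Gaussian kernel gives
\[
\ip{a_i}{\nabla f_s(z)}=\sqrt{(1-s)/s}\ \E[G_if(y)] .
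\]
On the event $S^2\leq K$, the reflection allows us to replace $f(y)$ by
\[
\tfrac12\big(f(y)-f(\tilde y)\big)=\tfrac12\Big(\sqrt{f(y)}-\sqrt{f(\tilde y)}\Big)\Big(\sqrt{f(y)}+\sqrt{f(\tilde y)}\Big).
\]
Apply Cauchy--Schwarz on this event and on its complement, and use $\E f(y)=\E f(\tilde y)=f_s(z)$. This gives
\begin{equation}
\frac{s\,\ip{a_i}{\nabla f_s(z)}^2}{2f_s(z)}\leq K\,\E\Big[\Big(\sqrt{f(y)}-\sqrt{f(\tilde y)}\Big)^2\one_{S^2\leq K}\Big]+\E\big[S^2f(y)\one_{S^2>K}\big]. \label{eq:split}
\end{equation}

\emph{The first term.} Suppose $S^2\leq K$, so that $\sqrt s\,S\leq\mu h/4$. The points $y$ and $\tilde y$ lie on one line parallel to $a_i$. Let $u$ and $\tilde u$ be their inner products with $a_i$, and let $y'$ be the point of this line with $\ip{a_i}{y'}=v$. If $v\in E_i$, then \eqref{eq:lip} shows that $\hat w(i,y,y')$ and $\hat w(i,\tilde y,y')$ are both at least $\omega_0$.

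The densities $\kappa(u,\cdot)$ and $\kappa(\tilde u,\cdot)$ are each within total variation distance $|u-\bar u|/\mu\leq h/4$ of $\kappa(\bar u,\cdot)$. Hence $\int_{E_i}\min\{\kappa(u,v),\kappa(\tilde u,v)\}\,dv\geq h/2$. Comparing both $\sqrt{f(y)}$ and $\sqrt{f(\tilde y)}$ with $\sqrt{f'(y')}$, and integrating against this minimum over $E_i$, we get
\[
\Big(\sqrt{f(y)}-\sqrt{f(\tilde y)}\Big)^2\leq\frac{4}{h\omega_0}\big(d_i(y)+d_i(\tilde y)\big),
\qquad
d_i(y):=\int\hat w\,\Big(\sqrt{f(y)}-\sqrt{f'(y')}\Big)^2\kappa(u,v)\,dv .
\]
When $z\sim\gamma$, both $y$ and $\tilde y$ have law $\gamma$. Also $\frac1m\sum_i\int d_i\,d\gamma=\cD$. After summing over good rows, dividing by $m$ and integrating over $z$, the first term of \eqref{eq:split} therefore contributes at most $CK\cD$.

\emph{The second term.} For $z\sim\gamma$, the vector $G'=\sqrt{1-s}\,G-\sqrt s\,z$ is standard Gaussian and independent of $y$. Weighting by $f(y)$ gives $y$ the law of $Y$ and leaves $G'$ independent and standard. We have $G=(G'+\sqrt s\,z)/\sqrt{1-s}$ and $z=\sqrt{1-s}\,y-\sqrt s\,G'$. If $i$ is good at $z$, then $|\ip{a_i}{z}|\leq U(z)/\sqrt h$, and so
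\[
S^2\leq C\Gamma^2+Cs\,U(y)^2,\qquad \Gamma:=|\ip{a_i}{G'}|+U(G').
\]
The variable $\Gamma$ has Gaussian tails by (A), and $S^2\one_{S^2>K}\leq(2S^2-K)_+$. The second term of \eqref{eq:split} therefore contributes at most
\[
Ce^{-cK}+C\,\E\big(U(Y)^2-cK\big)_+ ,
\]
with constants that do not depend on $C_2$. Now
\[
U(Y)^2\leq2U^2\one_\cL+2C_1\Lambda+2C_1N^2+2U(Z)^2,
\]
and $N$ and $U(Z)$ have Gaussian tails. For a large enough constant $C_2$, the contribution is at most $C(\cT+\delta)$.

\emph{Integration.} Combining these estimates with \eqref{eq:good} gives
\[
\Fi(f_s)\leq\frac{CR}{s}\,(\Lambda\cD+\cT+\delta),\qquad 0<s\leq s_1 .
\]
By (A), $H_k\leq\Fi(f_{s_1})+\int_0^{s_1}\Fi(f_s)\,ds$. For $s\leq\delta t$ we use $\Fi(f_s)\leq\Fi(f)\leq CR/t$ from \eqref{eq:finite}, which contributes at most $CR\delta$ to the integral. Elsewhere we use the last display. Since $1/s_1\leq C\Lambda$ and $\log(1/(\delta t))\leq5\Lambda$, the lemma follows.
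\end{proof}

\subsection{Proof of the Exact Error Horizon (Theorem~\ref{thm:general})}\label{sec:finish}
\begin{proof}
Lemmas~\ref{lem:entropy} and~\ref{lem:lsi} give, for all $k\geq k_0$,
\[
H_{k+1}\leq\Big(1-\frac{c}{R\Lambda^2}\Big)H_k+C\delta\Lambda^{3/2}.
\]
By \eqref{eq:finite}, $H_{k_0}\leq C\Lambda R$. Hence $H_k\leq C\delta\Lambda^{7/2}R$ for all $k\geq k_0+CR\Lambda^3$. By (A), $\cW_2^2(Y,\gamma)\leq2H_k$. The distances $\cW_2(X,Y)$ and $\cW_2(\gamma,\cN(0,\tau^2I_n))$ are each at most $\sqrt{nt}\leq\sqrt{\delta R}$. The triangle inequality gives \eqref{eq:main} in our normalization, and rescaling gives it in general.
\end{proof}

\subsection{Proof of the Characterization (Theorem~\ref{thm:converse})}
\begin{proof}
Let $\eta_0$ have the noise law, let $u\sim\cN(0,\tau^2)$ be independent of it, and put $\rho=\eta_0-u$. Let $\psi$ be the density of $\rho$, and let $\Psi$ be the distribution function of $|\rho|$.

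Fix $q$ in the given interval. Choose any $k=k(n)$ for which $X=x_k-\x$ can be coupled with $G\sim\cN(0,\tau^2I_n)$ so that $\E\|X-G\|^2=o(n)$. Then $\E U(X-G)^2\to0$. For a $1$-Lipschitz function $\varphi$, the variance of $\frac1m\sum_i\varphi(\ip{a_i}{G})$ is at most $\tau^2\sigma_{\max}^2/m\to0$, by (A). So the empirical law of $u_i=\ip{a_i}{X}$ converges in probability to $\cN(0,\tau^2)$.

Apply (B) to the sets $\{(a,e):\ip ax\leq\lambda,\ e\leq\lambda'\}$. The bound is uniform in $x$, so the empirical law of the pairs $(u_i,\eta_i)$ converges in probability to the law of $(u,\eta_0)$. Since $\Psi$ is continuous, for a uniform index $i$ the triple $(u_i,\eta_i,w_i)$ converges in law to $(u,\eta_0,\one_{\Psi(|\rho|)\leq q})$. The variables $u_i^2$ and $\eta_i^2$ are uniformly integrable. Therefore
\begin{equation}
\E\|X'\|^2-\E\|X\|^2\ \longrightarrow\ \frac\mu q\,\E\big[\rho(2u+\mu\rho)\one_{\Psi(|\rho|)\leq q}\big]. \label{eq:drift}
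\end{equation}
For each large $n$, the sequence $\E\|x_k-\x\|^2$ is bounded in $k$. Its increments are thus at most $1/n$ for infinitely many $k$, and at least $-1/n$ for infinitely many $k$. Using both choices of $k(n)$ shows that the limit in \eqref{eq:drift} is zero.

Differentiating $\psi$ gives $\E[u\mid\rho=\lambda]\,\psi(\lambda)=\tau^2\psi'(\lambda)$. Hence the function
\[
\lambda\mapsto\lambda\big(2\tau^2\psi'(\lambda)+\mu\lambda\psi(\lambda)\big)
\]
has integral zero over $[-\Psi^{-1}(q),\Psi^{-1}(q)]$ for an interval of values of $q$. It is even by symmetry of the noise, and real analytic because $\psi$ is a Gaussian convolution. So it vanishes identically, and $\rho\sim\cN(0,2\tau^2/\mu)$. Dividing characteristic functions gives $\eta_0\sim\cN(0,2\tau^2/\mu-\tau^2)$.
\end{proof}

\end{document}
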